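# CONCENTRATION OF A MAXIMUM AT THE SCALE OF ITS MAXIMIZER, AND HONEST CONFIDENCE REGIONS FOR THE SHORTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,\dots,X_N$ be jointly Gaussian, with arbitrary means and correlations and positive variances. Write $m_k$ for the expected maximum and $s_k$ for the largest standard deviation of the first $k$ variables, and $\hat k$ for the index of the overall maximum. It is shown that $|X_{\hat k}-m_{\hat k}|\le xs_{\hat k}$ outside an event of probability $O(x^4e^{-x^2/2})$, with a universal constant. Gaussian concentration can thus be localized at the maximizer without a union bound over scales. An upper bound of the same type, involving only observable quantities, is proved for bounded empirical processes. It gives finite-sample confidence sets for M-estimation with a bounded criterion, without sample splitting, bandwidth or curvature condition. Under the usual rate conditions, these sets shrink at the rate of the estimator. For the shorth of a positive regression function at the design points, we obtain a region that is valid for every such function, in finite samples if the errors are Gaussian and asymptotically if they have more than two moments. At regular functions it locates the centre at the optimal rate.

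**Mathematics Subject Classification.** 60E15, 60G15, 62G08, 62G15.

**Keywords and phrases.** Concentration of measure, cube root asymptotics, honest confidence set, location of maximum, shorth.

## 1. Introduction

The starting point of this paper is a question of data validation. A station records the concentration of a pollutant 96 times a day, and one has to decide whether the daily peak occurred at a plausible time. Durot and Thiébot [8] describe the records by
$$y_i=f(i/n)+\varepsilon_i,\qquad 1\le i\le n, \tag{1.1}$$
and the peak by the $\eta$-shorth of $f$, the shortest interval $[\mu_0-r_0,\mu_0+r_0]$ carrying a fraction $\eta$ of $\int_0^1f$. They estimate $\mu_0$ at the rate $n^{-1/3}$ and $r_0$ at the rate $n^{-1/2}$. Their intervals for $\mu_0$ need either an estimate of $f'$ or a bootstrap with a bandwidth. They would have preferred a fully data-driven method, but they show that the unsmoothed bootstrap is inconsistent. Their theory also requires a unique shorth with nonzero curvature, which excludes a day with a broad plateau or two equal peaks.

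The difficulty is common to all cube root problems [11]. Suppose that $\hat t$ maximizes a random criterion $M$, and that we wish to test whether $\theta$ maximizes $\mathbb EM$. It is natural to reject when $M(\hat t)-M(\theta)$ is large. If the distance from $\hat t$ to $\theta$ were fixed in advance, the inequality of Borell [3] and of Tsirelson, Ibragimov and Sudakov [21], or its analogue for empirical processes, would say how large. But this distance is random, and its order of magnitude depends on the unknown curvature.

Several ways around this are known.

- One can estimate the curvature, as in [6, 8]. This needs a tuning parameter and a nondegenerate limit.
- One can assume convexity. Cai, Chen and Zhu [5] then obtain adaptive intervals for a minimizer, and Chatterjee [7] shows that the error of least squares over a convex set concentrates.
- One can bound the noise at all distances at once, by peeling [2, 9, 12] or by a multiscale statistic [18]. Without a curvature condition this costs a logarithm or an iterated logarithm, and the law of the iterated logarithm shows that a uniform bound must pay such a price.
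- One can split the sample. Takatsu and Kuchibhotla [19] and Kim and Ramdas [10] obtain honest and rate-adaptive sets in great generality by comparing $\theta$ with an auxiliary estimator computed on separate data. Their results do not concern the full-sample criterion at its own maximizer.

Ota [16] studies a related but different quantity, the size of the set of near-maximizers of a Gaussian process.

This paper shows that the price of peeling is not paid at the maximizer. For any Gaussian vector, concentration holds as if the index of the maximum had been fixed in advance, up to a factor in the tail bound that is polynomial in the deviation (Theorem 2.1). Nothing is assumed about the mean, the dependence or the dimension, and the exponent is optimal. An upper bound of the same type holds for arbitrary bounded empirical processes with nonpositive means (Theorem 2.2). Hence, for a bounded criterion, the excess $M(\hat t)-M(\theta)$ can be calibrated from the data alone, with no loss in rate under the usual conditions. For the shorth, whose criterion is neither concave nor Markov, this gives a joint region for the centre and the length that needs no bandwidth and no regularity for its validity.

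Two limitations should be stated. Our sets cover each maximizer with the stated probability, not all maximizers simultaneously. Our constants are explicit but conservative, especially in Theorem 2.2, and we make no claim about performance against the bootstrap or sample splitting at moderate $n$.

Section 2 states the two inequalities and the resulting confidence sets. Section 3 deals with the shorth. Section 4 gives examples that delimit Theorem 2.1, and Section 5 contains the proofs.

## 2. Statement of the main results

### 2.1. Gaussian maxima

Let $\bar\Phi$ be the standard Gaussian tail function. For $x\ge2$ and $\zeta\in[0,1]$, set
$$\beta_\zeta(x)=x^2\log(2ex)\,q\log(e/q),\qquad q=\frac{\bar\Phi(x-x^{-1}-\zeta)}{\bar\Phi(1/2)},$$
and $\beta=\beta_0$. Then $\beta(x)=O(x^3\log x\;e^{-x^2/2})$ and $\beta(4.3)<0.05$.

**Theorem 2.1.** *Let $(X_1,\dots,X_N)$ be a Gaussian vector and $\Delta=\max_kX_k$. Let $m_1\le\dots\le m_N$ and $0<s_1\le\dots\le s_N$ satisfy*
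$$m_k\ge\mathbb E\max_{j\le k}X_j,\qquad s_k^2\ge\operatorname{var}(X_k).$$
*Then for all $x\ge2$ and $\zeta\in[0,1]$,*
$$\mathbb P\big(\exists k:\ X_k\ge\Delta-\zeta s_k\ \text{ and }\ X_k>m_k+xs_k\big)\le\beta_\zeta(x). \tag{2.1}$$
*If $m_k=\mathbb E\max_{j\le k}X_j$ for all $k$, and $\hat k$ is an index at which the maximum is attained, then*
$$\mathbb P\big(|\Delta-m_{\hat k}|>xs_{\hat k}\big)\le\beta(x)+e^{-x^2/2}. \tag{2.2}$$

The classical inequality has $N$ in place of $\hat k$. In (2.2), the variables that come after the maximizer enter neither the centring nor the scale, however numerous or variable they are. The order of the variables is arbitrary, provided it is fixed in advance. The case $\zeta>0$ allows approximate maximizers, and will let us treat non-Gaussian errors.

### 2.2. Empirical processes

Let $Z_1,\dots,Z_n$ be independent, not necessarily identically distributed, and let $h_1,\dots,h_N$ be measurable functions with values in $[-1,1]$. Set $X_j=\sum_ih_j(Z_i)$ and
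$$\hat\omega_k=\mathbb E_\xi\max_{j\le k}\Big|\sum_i\xi_ih_j(Z_i)\Big|,\qquad \hat s_k^{\,2}=\max_{j\le k}\sum_ih_j(Z_i)^2,$$
where $\mathbb E_\xi$ integrates over independent uniform signs $\xi_i$ only. Thus $\hat\omega_k$ is a multiplier bootstrap mean.

**Theorem 2.2.** *Assume $\mathbb EX_j\le0$ for all $j$. Let $\hat k$ be a measurable function of the data such that $X_{\hat k}=\max_jX_j$. Then for all $x>0$,*
$$\mathbb P\big(X_{\hat k}>2\hat\omega_{\hat k}+22\,x\,\hat s_{\hat k}+34\,x^2\big)\le7e^{-x^2/2}.$$

### 2.3. Confidence sets for a maximizer

Let $\hat t$ be a measurable maximizer of a criterion $M$ over a set $\Theta$. We consider two settings.

**Gaussian criterion.** Here $\Theta$ is finite and $M$ is Gaussian with known covariance and unknown mean. Let $d(t,\theta)$ be the standard deviation of $M(t)-M(\theta)$. Let $\omega_\theta(r)$ be the expected maximum of the centred version of $M(t)-M(\theta)$ over $d(t,\theta)\le r$. With $\rho_\theta=d(\hat t,\theta)$, set
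$$\mathcal C_G=\{\theta:\ M(\hat t)-M(\theta)\le\omega_\theta(\rho_\theta)+x\rho_\theta\}.$$

**Bounded criterion.** Here $\Theta$ is countable, $d$ is any metric fixed in advance, and $M(t)=\sum_i\varphi_t(Z_i)$ with independent $Z_i$ and $0\le\varphi_t\le1$. We assume that $\hat t$ exists. Define $\hat\omega_\theta(r)$ and $\hat s_\theta(r)$ as in Section 2.2, with suprema over the functions $\varphi_t-\varphi_\theta$ such that $d(t,\theta)\le r$. Again with $\rho_\theta=d(\hat t,\theta)$, set
$$\mathcal C_B=\{\theta:\ M(\hat t)-M(\theta)\le2\hat\omega_\theta(\rho_\theta)+22\,x\,\hat s_\theta(\rho_\theta)+34\,x^2\}.$$

**Corollary 2.3.** *Let $x\ge2$. In the respective settings, every maximizer $\theta$ of $\mathbb EM$ satisfies*
$$\mathbb P(\theta\in\mathcal C_G)\ge1-\beta(x),\qquad \mathbb P(\theta\in\mathcal C_B)\ge1-7e^{-x^2/2}.$$

No uniqueness, curvature or entropy condition is involved. Such conditions govern only the size of the set.

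**Proposition 2.4.** *In the bounded setting, fix $x$ and $a\ge2b>0$, and let $\delta_n=n^{-1/(2a-2b)}$. Assume that for some $\theta_0$ and some positive $c,C$ not depending on $n$,*
$$\mathbb EM(\theta_0)-\mathbb EM(t)\ge cn\,d(t,\theta_0)^a\quad(t\in\Theta),\qquad \mathbb E\hat\omega_{\theta_0}(r)\le Cn^{1/2}r^b\quad(r\ge\delta_n).$$
*Then $\sup_{\theta\in\mathcal C_B}d(\theta,\theta_0)=O_{\mathbb P}(\delta_n)$.*

These are the usual conditions for $\hat t$ itself to converge at the rate $\delta_n$ (see [22], Sect. 3.2), written in global form. The pairs $(a,b)=(2,1)$, $(2,1/2)$ and $(1,1/2)$ correspond to regular, cube root and change-point problems. The same set therefore has radius $O_{\mathbb P}(n^{-1/2})$, $O_{\mathbb P}(n^{-1/3})$ or $O_{\mathbb P}(n^{-1})$, without knowledge of which case holds.

## 3. How to cover the shorth

### 3.1. Construction of the region

Consider (1.1) with $n\ge2$, $f>0$, and i.i.d. centred errors of unknown variance $\sigma^2\in(0,\infty)$. Fix $\eta\in(0,1)$.

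A *run* is a nonempty set $I=\{a+1,\dots,b\}\subset\{1,\dots,n\}$. Its centre is $\mu(I)=(a+b)/(2n)$ and its half-length is $r(I)=(b-a)/(2n)$. We write $I^-=I\setminus\{b\}$, $y(I)=\sum_{i\in I}y_i$ and $f(I)=\sum_{i\in I}f(i/n)$. The sums over all indices are denoted by $y_+$ and $f_+$.

Nothing is assumed about $f$ between the design points, so the target has to be defined at these points. A *design shorth* is a run that has the smallest cardinality among those with $f(I)\ge\eta f_+$, and the largest sum $f(I)$ among runs of that cardinality. There may be several.

Let $\chi_n$ be the quantile of order $1/n$ of the chi-square law with $\lfloor n/2\rfloor$ degrees of freedom, and set
$$\hat\sigma^2=\frac1{2\chi_n}\sum_{i\le n/2}(y_{2i}-y_{2i-1})^2,\qquad v_k^2=k(1-\eta)^2+(n-k)\eta^2.$$
For a run $I$, let $I+\hat l$ be a translate of $I$ within $\{1,\dots,n\}$ with the largest sum of observations. Fix $x\ge2$, $z>0$ and an integer $j_n\ge1$. The region $\mathcal R_n$ consists of the runs $I$ such that
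$$y(I+\hat l)-y(I)\le(x+1.6)\,\hat\sigma\sqrt{2(|\hat l|\vee j_n)}, \tag{3.1}$$
$$y(I)-\eta y_+\ge-z\hat\sigma v_{|I|},\qquad y(I^-)-\eta y_+\le z\hat\sigma v_{|I|-1}. \tag{3.2}$$
It is computed in $O(n^2)$ operations, and it contains the empirical shorth whenever $y_+>0$. The floor $j_n$ serves only for non-Gaussian errors, and $j_n=\lceil\log n\rceil$ suits all the results below.

### 3.2. Coverage

**Theorem 3.1.** *(i) If the errors are Gaussian, then for every $n\ge2$, every positive $f$ and every design shorth $I_0$,*
$$\mathbb P(I_0\in\mathcal R_n)\ge1-\beta(x)-2\bar\Phi(z)-1/n.$$
*(ii) If the errors have a fixed law with $\mathbb E|\varepsilon_1|^p<\infty$ for some $p>2$, and if $j_n\to\infty$, then*
$$\liminf_{n\to\infty}\ \inf_{f>0}\ \min_{I_0}\ \mathbb P(I_0\in\mathcal R_n)\ge1-\beta(x)-2\bar\Phi(z).$$

### 3.3. Size

Extend $f$ by zero outside $[0,1]$, and let $F(t)=\int_0^tf$. For $\gamma>1/2$, consider the following assumption.

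$\mathcal A_\gamma$: On $[0,1]$, $f$ is positive, continuous and of bounded variation. It has a unique $\eta$-shorth $[a_0,b_0]=[\mu_0-r_0,\mu_0+r_0]\subset(0,1)$. For some positive $\lambda,c,C$ and all $u$ near zero,
$$|f(a_0+u)-\lambda|+|f(b_0+u)-\lambda|\le C|u|^\gamma,$$
$$G(u):=\eta F(1)-F(b_0+u)+F(a_0+u)\ge c|u|^{\gamma+1}.$$

The assumptions of [8] imply $\mathcal A_1$. Set
$$\delta_n=n^{-1/(2\gamma+1)},\qquad C_r=\frac{\sigma}{2\lambda}\sqrt{\eta^2+2r_0(1-2\eta)}.$$

**Theorem 3.2.** *Assume $\mathcal A_\gamma$ for some $\gamma>1/2$, and $j_n=O(\sqrt n)$. Then*
$$\max_{I\in\mathcal R_n}|\mu(I)-\mu_0|=O_{\mathbb P}(\delta_n),\qquad \max_{I,J\in\mathcal R_n}|r(I)-r(J)|\le(2z+o_{\mathbb P}(1))\,C_rn^{-1/2}.$$
*Moreover, every design shorth satisfies $\mu(I_0)-\mu_0=o(\delta_n)$ and $r(I_0)-r_0=O(1/n)$.*

The second bound is the length of the Wald interval of level $1-2\bar\Phi(z)$ that the limit theorem of [8] would give if $C_r$ were known. It does not involve $x$, so the loss $\beta(x)$ in level can be made as small as desired. The first bound cannot be improved at any $f$ satisfying $\mathcal A_\gamma$.

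**Theorem 3.3.** *Let the errors be Gaussian with known variance. Let $\mathcal C_n\subset[0,1]$ be random sets such that $\mathbb P_f(\mu(I_0)\in\mathcal C_n)\ge1-\alpha$ for every positive continuous $f$ and every design shorth $I_0$ of $f$. Then at every $f$ satisfying $\mathcal A_\gamma$ with $\gamma>1/2$,*
$$\lim_{\kappa\downarrow0}\ \liminf_{n\to\infty}\ \mathbb P_f(\operatorname{diam}\mathcal C_n\ge\kappa\delta_n)\ge1-2\alpha.$$

## 4. Examples

In this section, the $\xi$'s are independent standard Gaussian variables.

### 4.1. The maximizer cannot be replaced by an arbitrary random index

Take $X_k=\xi_1+\dots+\xi_k$ and $m_k=s_k=\sqrt k$. By the law of the iterated logarithm, $\max_{k\le N}(X_k-m_k)/s_k\to\infty$ almost surely. So (2.1) fails without the condition $X_k\ge\Delta-\zeta s_k$.

### 4.2. The tail bound

The case $N=1$ shows that the exponent $x^2/2$ is optimal. An unbounded factor in front of $\bar\Phi(x)$ is also needed.

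For large $x$, take $A=3\sqrt{\log x}$, $N=\lfloor x/(2A)\rfloor$, $X_k=kA+\xi_k$ and $s_k=1$. Then
$$\mathbb E\max_{j\le k}X_j\le kA+\sum_{j\ge1}\mathbb E(\sqrt2\,\xi_1-jA)_+\le kA+1/x.$$
If $\xi_k>x+1/x$ and all other $\xi_j$ are below $x/2$, then $\hat k=k$ and $\Delta>\mathbb E\max_{j\le k}X_j+x$. These $N$ events are disjoint, and their total probability is asymptotic to $N\bar\Phi(x)/e$, where $N\asymp x/\sqrt{\log x}$.

### 4.3. Local quantiles are not valid

One might replace $m_k+xs_k$ by the quantile of order $1-\alpha$ of $\max_{j\le k}X_j$, as a localized bootstrap would. This can fail with probability arbitrarily close to one, even for centred vectors ordered by variance.

Let $\bar\Phi(z)=\alpha/2$ and $\tau_k=\epsilon^{K+1-k}$ for $k\le K$, with $\epsilon$ small. Let block $k$ consist of the variables
$$\tau_k\xi_k+(1-z\tau_k)\,\xi_{k,i}/\sqrt{2\log L},\qquad i\le L.$$
As $L\to\infty$, the maximum of block $k$ tends in probability to $1+\tau_k(\xi_k-z)$. Now let $\epsilon\to0$. The quantile of order $1-\alpha$ for the first $k$ blocks is at most $1+o(\tau_k)$. The overall maximum falls in the last block with $\xi_k>z$, and exceeds the corresponding quantile. Such a block exists with probability $1-(1-\alpha/2)^K$.

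## 5. Proofs

### 5.1. Some preliminary results

We use four known facts. Let $P$ be the standard Gaussian measure on a Euclidean space, let $g$ be convex and $s$-Lipschitz with $s>0$, and let $r\ge0$.

**(G1)** One has $P(g>\mathbb Eg+rs)\le\bar\Phi(r)$ and $P(g<\mathbb Eg-rs)\le e^{-r^2/2}$. This is Gaussian concentration [3, 21], combined for the first bound with the fact that the median of $g$ is at most its mean [13].

**(G2)** Let $\nu$ be $P$ conditioned on a closed convex set of positive measure. If $\nu(g>a)=\bar\Phi(u)$, then $\nu(g>a-rs)\ge\bar\Phi(u-r)$. This is the Gaussian isoperimetric inequality for $\nu$, see [1]. It follows from the fact that $\nu$ is the image of $P$ under a contraction [4].

Now let $\epsilon$ be uniform on $\{-1,1\}^n$.

**(R1)** For nonempty $A\subset\{-1,1\}^n$, the Euclidean distance $d_A$ to the convex hull of $A$ satisfies $\mathbb E\exp(d_A(\epsilon)^2/8)\le1/\mathbb P(\epsilon\in A)$, see [20].

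**(R2)** Each of the events $g(\epsilon)>\mathbb Eg(\epsilon)+rs$ and $g(\epsilon)<\mathbb Eg(\epsilon)-rs$ has probability at most $e^{-r^2/8}$. The first bound is in [14]. For the second, call the event $A$. Convexity gives $g\le\mathbb Eg-rs+sd_A$, so $\mathbb Ed_A\ge r$, and (R1) with Jensen's inequality concludes.

The first lemma says that, within a convex set that is not too small, a large value of $g$ is much rarer than a moderate one.

**Lemma 5.1.** *Let $K$ be closed and convex with $P(K)=p>0$. Let $g$ be convex and $s$-Lipschitz, let $x'\ge1/2$, and let $a\ge\mathbb Eg+x's$. With $q=\bar\Phi(x')/\bar\Phi(1/2)$,*
$$P(K\cap\{g>a\})\le\min(1,q/p)\ P\big(K\cap\{g>a-(x'-\tfrac12)s\}\big).$$

*Proof.* The bound with factor 1 is trivial, so assume that $q<p$ and that the left side is positive. Let $\nu=P(\cdot\,|K)$ and write $\nu(g>a)=\bar\Phi(u)$. By (G1), $\bar\Phi(u)\le\bar\Phi(x')/p$. By (G2), it suffices to show that
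$$\bar\Phi(u)\big/\bar\Phi(u-x'+\tfrac12)\le q/p.$$
If $u\le x'$, the denominator is at least $\bar\Phi(1/2)$ and the claim follows. If $u>x'$, the ratio is at most its value $q$ at $u=x'$, because $\bar\Phi$ is log-concave. □

The second lemma is analytic. Under $\mathcal A_\gamma$, give a run the coordinates $u=\mu(I)-\mu_0$ and $h=r(I)-r_0$, and set
$$\Lambda(u,h)=F(b_0+u+h)-F(a_0+u-h),\qquad \Lambda^*(h)=\sup_u\Lambda(u,h).$$

**Lemma 5.2.** *Under $\mathcal A_\gamma$, we have $f(I)/n=\Lambda(u,h)+O(1/n)$ uniformly over runs. There are positive $c,C$ such that, for $|u|\le1$ and $0\le r_0+h\le1/2$,*
$$c|u|^{\gamma+1}\le G(u)\le C|u|^{\gamma+1},\qquad |h|\le C|\Lambda^*(h)-\eta F(1)|, \tag{5.1}$$
$$|\Lambda(u,h)-\eta F(1)+G(u)-2\lambda h|\le C|h|(|u|+|h|)^\gamma. \tag{5.2}$$

*Proof.* The first claim follows from bounded variation. Since $f$ is bounded, the first inequality of $\mathcal A_\gamma$ holds for all $u$ after a change of $C$. As $\Lambda(0,0)=\eta F(1)$, integrating it gives (5.2) and the upper bound on $G$.

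By uniqueness of the shorth, the continuous function $G$ is positive away from zero. Hence its lower bound extends to $|u|\le1$.

Finally, $\Lambda^*(0)=\eta F(1)$. Enlarging an optimal interval within $[0,1]$ shows that $\Lambda^*(h')-\Lambda^*(h)\ge2(h'-h)\min_{[0,1]}f$ for $h'>h$, as in Lemma 5.3 of [8]. This gives the bound on $|h|$. □

### 5.2. Proof of Theorem 2.1

Write the $X_k$ as affine functions of a standard Gaussian vector, so that $X_k$ is $s_k$-Lipschitz. Set
$$\psi_k=m_k+xs_k,\qquad x'=x-x^{-1}-\zeta\ge\tfrac12,\qquad v=x-\tfrac12.$$

*A scale function.* Let $s(\cdot)$ interpolate linearly between the points $(\psi_k,s_k)$, and be constant to the left of $\psi_1$ and to the right of $\psi_N$. Since $\psi_{k+1}-\psi_k\ge x(s_{k+1}-s_k)$, this function is well defined, positive, nondecreasing and $(1/x)$-Lipschitz.

For a level $y>\psi_1$, let $k(y)$ be the largest $k$ with $\psi_k<y$, and let $g_y=\max_{j\le k(y)}X_j$. We have
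$$s_{k(y)}\le s(y)\le s_{k(y)}+(y-\psi_{k(y)})/x.$$
Hence $g_y$ is convex and $s(y)$-Lipschitz, and $\mathbb Eg_y\le m_{k(y)}\le y-xs(y)$.

*One level.* Let $p(y)=\mathbb P(\Delta\le y)$ and
$$E_y=\{\Delta\le y\}\cap\{g_y>y-(x^{-1}+\zeta)s(y)\}.$$
Apply Lemma 5.1 to the convex set $\{\Delta\le y\}$, with $a=y-(x^{-1}+\zeta)s(y)$. Since $g_y\le\Delta$, we obtain
$$\mathbb P(E_y)\le\min\{1,q/p(y)\}\ \mathbb P\big(y-vs(y)<\Delta\le y\big). \tag{5.3}$$
This is also true, trivially, when $p(y)=0$. We now integrate (5.3) over $y>\psi_1$ against $dy/s(y)$.

*The left side.* Let $B$ be the event in (2.1), and suppose that it occurs with the index $k$. Let $\Delta\le y<\Delta+s(\Delta)/x$. Then $y\ge X_k>\psi_k$, so $k\le k(y)$ and $s_k\le s(y)$. Therefore
$$g_y\ge X_k\ge\Delta-\zeta s(y)>y-(x^{-1}+\zeta)s(y),$$
and $E_y$ occurs. On this range of $y$ we have $s(y)\le s(\Delta)(1+x^{-2})$. Fubini's theorem gives
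$$\int_{\psi_1}^\infty\mathbb P(E_y)\,\frac{dy}{s(y)}\ge\frac{\mathbb P(B)}{x+x^{-1}}. \tag{5.4}$$

*The right side.* Suppose that $y-vs(y)<\Delta\le y$, and put $w=y-\Delta$. Then $p(y)\ge p(\Delta)$ and $s(y)\ge\max\{s(\Delta),w/v\}$. Moreover $w<v\{s(\Delta)+w/x\}$, which means $w<2xvs(\Delta)$. Now
$$\int_0^{2xvs(\Delta)}\frac{dw}{\max\{s(\Delta),w/v\}}=v\log(2ex).$$
So the integral of the right side of (5.3) is at most
$$v\log(2ex)\ \mathbb E\min\{1,q/p(\Delta)\}.$$
Since $\mathbb P(p(\Delta)\le u)\le u$ for all $u\in[0,1]$, the expectation is at most $\int_0^1\min(1,q/u)\,du=q\log(e/q)$. Combining this with (5.4) and with $(x+x^{-1})v\le x^2$ proves (2.1).

*The lower deviation.* Let $k_0$ maximize the deterministic sequence $m_k-xs_k$. If $\Delta<m_{\hat k}-xs_{\hat k}$, then $\max_{j\le k_0}X_j<m_{k_0}-xs_{k_0}$. When $m_{k_0}$ is the exact expectation, this has probability at most $e^{-x^2/2}$ by (G1). Together with (2.1) for $\zeta=0$, this proves (2.2). □

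### 5.3. Proof of Theorem 2.2

Let $\delta=e^{-x^2/2}$, which we may assume is below $1/7$, and let $\Delta=\max_jX_j$. We symmetrize and then use the convex distance on the cube, as in Panchenko [17]. The additional point is to work at a low conditional quantile of $\Delta$, and at the single index that this quantile determines.

Let $U$ and $U'$ be independent copies of the sample, and let $\epsilon$ be a vector of independent uniform signs, independent of both. Set $(Z_i,Z_i')=(U_i,U_i')$ if $\epsilon_i=1$, and $(Z_i,Z_i')=(U_i',U_i)$ otherwise. Then $Z$ and $Z'$ are independent copies of the sample. Define vectors $a_j,b_j\in\mathbb R^n$ by
$$a_{ji}=\tfrac12\{h_j(U_i)-h_j(U_i')\},\qquad b_{ji}=\tfrac12\{h_j(U_i)+h_j(U_i')\}.$$
Then $h_j(Z_i)=b_{ji}+\epsilon_ia_{ji}$. With $X_j'=\sum_ih_j(Z_i')$, we also have $X_j-X_j'=2\langle\epsilon,a_j\rangle$. Set
$$\tau_k^2=\max_{j\le k}(|a_j|^2+|b_j|^2),\qquad w_k=\mathbb E_\epsilon\max_{j\le k}|\langle\epsilon,a_j\rangle|,\qquad \phi_k=2w_k+8x\tau_k+4x^2.$$
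Let $y$ be the smallest number such that $\mathbb P_\epsilon(\Delta\le y)\ge\delta$, and let $k^*$ be the number of indices with $\phi_k<y$. The quantities $\tau_k,w_k,\phi_k,y,k^*$ depend only on $(U,U')$.

We list six events. In (a) to (e), probabilities are conditional on $(U,U')$.

**(a)** $\Delta\ge y$. This fails with probability at most $\delta$.

**(b)** $\Delta\le y+3x\tau_{\hat k}$. Let $A=\{\epsilon:\Delta\le y\}$. Each $X_j$ is affine in $\epsilon$ and at most $y$ on the convex hull of $A$, so $X_j\le y+|a_j|d_A(\epsilon)$. By (R1), $d_A>3x$ has probability at most $e^{-9x^2/8}/\delta\le\delta$.

**(c)** If $k^*\ge1$, then $\max_{j\le k^*}|\langle\epsilon,a_j\rangle|\le w_{k^*}+2x\tau_{k^*}$. By (R2), this fails with probability at most $\delta$.

**(d)** If $k^*<N$, then $\hat\omega_{k^*+1}\ge w_{k^*+1}-2x\tau_{k^*+1}$. Indeed, $\hat\omega_k$ is a convex and $\tau_k$-Lipschitz function of $\epsilon$. The triangle inequality gives $\hat\omega_k(\epsilon)+\hat\omega_k(-\epsilon)\ge2w_k$, so its mean is at least $w_k$. By (R2), the event fails with probability at most $\delta$.

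**(e)** $\tau_k^2\le2\hat s_k^{\,2}+4x^2$ for all $k$. The sum $Q_j=\sum_ih_j(Z_i)^2$ has independent terms in $[0,1]$ and mean $|a_j|^2+|b_j|^2$. For $l\ge1$, let $j(l)$ be the first index, if any, for which this mean is at least $4lx^2$. By Chernoff's bound, $Q_{j(l)}\le2lx^2$ has probability at most $\delta^l$. If none of these events occurs, then $\hat s_k^{\,2}\ge2x^2\lfloor\tau_k^2/(4x^2)\rfloor$ for all $k$, which gives (e). So (e) fails with probability at most $2\delta$.

**(f)** $\lambda X_{\hat k}'-\lambda^2Q'\le x^2/2$, where
$$Q'=\sum_ih_{\hat k}(Z_i')^2,\qquad \bar\tau=(2\hat s_{\hat k}^{\,2}+4x^2)^{1/2},\qquad \lambda=\frac{x}{2\bar\tau}\le\frac14.$$
Here we condition on $Z$, which fixes $\hat k$ and $\lambda$. We have $e^{u-u^2}\le1+u$ for $u\ge-1/2$, and $\mathbb EX_j\le0$ for each $j$. So the exponential of the left side has conditional mean at most 1, and (f) fails with probability at most $\delta$.

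With probability at least $1-7\delta$, all six events hold, and we assume this from now on. By (e), $Q'\le2\tau_{\hat k}^2\le2\bar\tau^2$, so (f) gives $X_{\hat k}'\le2x\bar\tau$. Since $\hat s_k^{\,2}\le2\tau_k^2$, it follows that $X_{\hat k}'\le4x(\tau_{\hat k}+x)$.

If we had $\hat k\le k^*$, then (c) would give
$$\Delta=2\langle\epsilon,a_{\hat k}\rangle+X_{\hat k}'\le\phi_{k^*}<y,$$
contrary to (a). Hence $\hat k\ge k^*+1$. By (d) and monotonicity in $k$,
$$y\le\phi_{k^*+1}\le2\hat\omega_{\hat k}+12x\tau_{\hat k}+4x^2.$$
Finally, (b) and (e) yield
$$\Delta\le2\hat\omega_{\hat k}+15x\tau_{\hat k}+4x^2\le2\hat\omega_{\hat k}+15\sqrt2\,x\,\hat s_{\hat k}+34x^2.\qquad\square$$

### 5.4. Proof of Corollary 2.3 and Proposition 2.4

Let $\theta$ maximize $\mathbb EM$, so that the differences $M(t)-M(\theta)$ have nonpositive means.

In the Gaussian setting, $\theta\in\mathcal C_G$ almost surely on $\{\rho_\theta=0\}$. List the points $t_k$ at positive distance from $\theta$ by increasing distance. Then apply (2.1) with $\zeta=0$, $X_k=M(t_k)-M(\theta)$, $s_k=d(t_k,\theta)$ and $m_k=\omega_\theta(s_k)$.

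In the bounded setting, let finite sets $\Theta_N$ increase to $\Theta$. Apply Theorem 2.2 to the functions $\varphi_t-\varphi_\theta$, $t\in\Theta_N$, ordered by distance from $\theta$, and choose $\hat t$ as the maximizer whenever $\hat t\in\Theta_N$. The quantities $\hat\omega_{\hat k}$ and $\hat s_{\hat k}$ are then at most $\hat\omega_\theta(\rho_\theta)$ and $\hat s_\theta(\rho_\theta)$. Thus
$$\mathbb P(\theta\notin\mathcal C_B,\ \hat t\in\Theta_N)\le7e^{-x^2/2},$$
and letting $N\to\infty$ proves the corollary.

For the proposition, set
$$H(r)=\hat\omega_{\theta_0}(r)+\sup_{d(t,\theta_0)\le r}\big|(M-\mathbb EM)(t)-(M-\mathbb EM)(\theta_0)\big|.$$
By symmetrization, $\mathbb EH(r)\le3Cn^{1/2}r^b$ for $r\ge\delta_n$. Fix $\kappa\in(0,c/2)$ and $K\ge1$. Markov's inequality at dyadic radii shows that, outside an event of probability $O(\kappa^{-1}K^{b-a})$,
$$H(3r)\le\kappa nr^a\quad\text{for all }r\ge K\delta_n.$$

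In that case, every $\theta$ with $r=d(\theta,\theta_0)\ge K\delta_n$ satisfies
$$M(\hat t)-M(\theta)\ge M(\theta_0)-M(\theta)\ge cnr^a/2.$$
In particular $d(\hat t,\theta_0)<K\delta_n$, so $\rho_\theta\le2r$ and $\hat\omega_\theta(\rho_\theta)\le2H(3r)$. Khintchine's inequality gives $\hat s_\theta\le\sqrt3\,\hat\omega_\theta$. The threshold defining $\mathcal C_B$ is therefore at most
$$(4+44\sqrt3\,x)\,\kappa nr^a+34x^2.$$
Since $a\ge2b$, we have $nr^a\ge K^a$. Choosing $\kappa$ small and then $K$ large excludes all such $\theta$. □

### 5.5. Proof of Theorem 3.1

Let $I_0=\{a+1,\dots,b\}$ and, by scaling, let $\sigma=1$. For the admissible shifts $l\ne0$, ordered by $|l|$, set
$$Y_l=y(I_0+l)-y(I_0),\qquad s_l=\sqrt{2(|l|\vee j_n)}.$$
Then $\mathbb EY_l\le0$ and $\operatorname{var}(Y_l)\le s_l^2$. With $S_i=\varepsilon_1+\dots+\varepsilon_i$, the centred version of $Y_l$ is
$$(S_{b+l}-S_b)-(S_{a+l}-S_a).$$

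*(i)* Each of these two terms embeds in a two-sided Brownian motion, whose expected maximum over $[-j,j]$ is $2\sqrt{j/\pi}$. Hence
$$\mathbb E\max_{|l'|\le|l|}Y_{l'}\le m_l:=\sqrt{8/\pi}\;s_l, \tag{5.5}$$
and $\sqrt{8/\pi}<1.6$. By Theorem 2.1, the version of (3.1) with $\sigma$ in place of $\hat\sigma$ fails at $I_0$ with probability at most $\beta(x)$.

Since $f(I_0^-)<\eta f_+\le f(I_0)$, each inequality of (3.2), again with $\sigma$ in place of $\hat\sigma$, fails with probability at most $\bar\Phi(z)$. Finally, $\chi_n\hat\sigma^2$ is noncentral chi-square, so $\mathbb P(\hat\sigma<1)\le1/n$. This proves (i).

*(ii)* Let $D$ and $e$ be the vectors of the paired differences of $f$ and of the errors. Then
$$|D+e|^2\ge|e|^2-\langle e,D/|D|\rangle^2,$$
where the last term has mean 2, and is omitted if $D=0$. Since $2\chi_n/n\to1$, we get $\hat\sigma\ge1-o_{\mathbb P}(1)$ uniformly in $f$.

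The noise in (3.2) is a sum of the errors with weights $1-\eta$ or $-\eta$. By Lindeberg's theorem, (3.2) therefore fails at $I_0$ with probability at most $2\bar\Phi(z)+o(1)$, uniformly.

For (3.1), cut the indices at $a$, at the middle of $I_0$, and at $b$. Read each of the four pieces outwards from the point $a$ or $b$ that it adjoins, and regard it as the beginning of an infinite i.i.d. sequence. By [15], each such sequence can be coupled with a standard Gaussian one so that the partial sums of length $j$ differ by $o(\sqrt j)$ almost surely. We take the four couplings independent. They do not depend on $n$, $f$ or $I_0$.

Let $Y_l^G$ be the version of $Y_l$ built from the Gaussian errors. Each of $S_{a+l}-S_a$ and $S_{b+l}-S_b$ is a signed sum of at most three partial sums of the four pieces, all of length at most $|l|$. Since $j_n\to\infty$, for any fixed $\zeta\in(0,1]$ we have, with probability tending to one uniformly,
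$$|Y_l-Y_l^G|\le\zeta s_l/2\quad\text{for all }l.$$

Put $X_l=Y_l^G-\zeta s_l/2$. This is a Gaussian vector satisfying (5.5), and on the above event $X_l\le Y_l\le X_l+\zeta s_l$. If (3.1) fails at $I_0$, then $\hat l\neq0$ and
$$X_{\hat l}\ge\max_lX_l-\zeta s_{\hat l},\qquad X_{\hat l}>\{(x+1.6)\hat\sigma-\zeta\}s_{\hat l}.$$
For $\zeta<1.6-\sqrt{8/\pi}$, the last bound exceeds $m_{\hat l}+xs_{\hat l}$ with probability tending to one. By (2.1), the probability that (3.1) fails is at most $\beta_\zeta(x)+o(1)$. Let $\zeta\downarrow0$. □

### 5.6. Proof of Theorem 3.2

Since $f$ is continuous, $\hat\sigma\to\sigma$ in probability. Let $\mathcal E(t)=n^{-1}\sum_{i\le nt}\varepsilon_i$, so that $\sup|\mathcal E|=O_{\mathbb P}(n^{-1/2})$. All bounds below are uniform over the runs considered.

*The length.* For $I\in\mathcal R_n$, (3.2) gives $y(I)/n=\eta F(1)+O_{\mathbb P}(n^{-1/2})$, and (3.1) gives $y(I)/n=\Lambda^*(h)+O_{\mathbb P}(n^{-1/2})$. By (5.1),
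$$h=O_{\mathbb P}(n^{-1/2})=o_{\mathbb P}(\delta_n), \tag{5.6}$$
where the last step uses $\gamma>1/2$.

*An expansion.* We have $(n\delta_n)^{-1/2}=\delta_n^\gamma$. So the Hájek–Rényi inequality shows that, for $t_0\in\{a_0,b_0\}$,
$$\sup_w\frac{|\mathcal E(t_0+w)-\mathcal E(t_0)|}{|w|+\delta_n}=O_{\mathbb P}(\delta_n^\gamma).$$
Let $N_n=\mathcal E(b_0)-\mathcal E(a_0)-\eta\mathcal E(1)$. By Lemma 5.2, every run $J$ with coordinates $(u,h)$ satisfies
$$\{y(J)-\eta y_+\}/n=N_n+2\lambda h-G(u)+R(u,h), \tag{5.7}$$
where, for some $\Xi_n=O_{\mathbb P}(1)$,
$$|R(u,h)|\le C|h|(|u|+|h|)^\gamma+\Xi_n\delta_n^\gamma(|u|+|h|+\delta_n).$$
Terms of order $1/n$ have been absorbed, because $1/n\le\delta_n^{\gamma+1}$.

*The centre.* Let $K$ be a large constant. By (5.6), the following holds with probability as close to one as we wish, once $K$ and $n$ are large enough. For every $I\in\mathcal R_n$ with $|u|\ge K\delta_n$, and every translate of $I$, with coordinates $(u',h)$,
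$$|R(u',h)|\le\tfrac c8(|u|\vee|u'|)^{\gamma+1}.$$

Let $J_0$ be a translate with $|u'|\le1/n$. By (5.1) and (5.7),
$$y(J_0)-y(I)\ge\tfrac c2\,n|u|^{\gamma+1}.$$
In the same way, every translate with $|u'|>|u|$ has a smaller sum than $J_0$. Hence $|\hat l|\le2n|u|$. Also $j_n\le2n|u|$ for large $n$. So (3.1) implies
$$\tfrac c2\,n|u|^{\gamma+1}\le2(x+1.6)\hat\sigma\sqrt{n|u|}.$$
When $\hat\sigma\le2\sigma$, this forces $|u|\le C'\delta_n$ with $C'$ independent of $K$. Taking $K>C'$ shows that no such $I$ exists. Thus $u=O_{\mathbb P}(\delta_n)$ over $\mathcal R_n$.

*The constant for the length.* Since $\delta_n^{\gamma+1}=o(n^{-1/2})$, the terms $G$ and $R$ in (5.7) are now $o_{\mathbb P}(n^{-1/2})$, both for $I\in\mathcal R_n$ and for $I^-$. Moreover, $v_{|I|}^2/n$ and $v_{|I|-1}^2/n$ tend in probability to $\eta^2+2r_0(1-2\eta)$. Then (3.2) gives
$$|h+N_n/(2\lambda)|\le(z+o_{\mathbb P}(1))\,C_rn^{-1/2},$$
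which proves the second bound.

*Design shorths.* The definition of $I_0$ gives $\Lambda^*(h)=\eta F(1)+O(1/n)$ and $\Lambda(u,h)=\eta F(1)+O(1/n)$. By (5.1) and (5.2), $h=O(1/n)$ and $G(u)=O(1/n)$. Hence $u=O(n^{-1/(\gamma+1)})=o(\delta_n)$. □

### 5.7. Proof of Theorem 3.3

Let $\varphi$ be a smooth probability density supported on $[0,1]$. Fix $A>3^{\gamma+1}C$, with $C$ as in (5.1). Put $t=4\kappa\delta_n$ and
$$g(w)=At^\gamma\varphi\big((w-b_0-t)/t\big).$$
This function is supported on $[b_0+t,b_0+2t]$ and has integral $At^{\gamma+1}$.

Let $(u,h)$ be the coordinates of a design shorth of $f+g$. Then $\Lambda^*(h)=\eta F(1)+O(t^{\gamma+1})$, so $h=O(t^{\gamma+1})$ by (5.1). We compare runs of this length by means of (5.2).

- A run with offset at most $t/2$ in absolute value misses the support of $g$. Its sum under $f+g$, divided by $n$, is at most $\eta F(1)+2\lambda h+o(t^{\gamma+1})$.
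- A run with offset within $1/n$ of $3t$ contains the support of $g$. Its sum, divided by $n$, is at least $\eta F(1)+2\lambda h+(A-3^{\gamma+1}C-o(1))t^{\gamma+1}$.

Hence $|u|>t/2$ for large $n$. By Theorem 3.2, the design shorths of $f$ have offset $o(t)$. So the centres for $f$ and for $f+g$ are at least $\kappa\delta_n$ apart.

The Kullback–Leibler divergence between the two models is $\sum_ig(i/n)^2/(2\sigma^2)=O(\kappa^{2\gamma+1})$. By Pinsker's inequality, under $\mathbb P_f$ the set $\mathcal C_n$ contains both centres with probability at least $1-2\alpha-O(\kappa^{\gamma+1/2})$. □
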